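\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Imaging Conductivity inside an Unobserved Region:\\ the Critical Penalty Exponent $d/(d-2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

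\begin{document}
\maketitle

\begin{abstract}
Anisotropic conductivities are often reconstructed from internal data with an $L^2$ penalty, and a source condition then gives the rate $O(\delta^{1/2})$ in the noise level $\delta$. We ask whether this remains possible inside a region that contains neither data nor sources. With the penalty $\int|A|^p$ in the Frobenius norm, an isotropic conductivity that varies in this region is never selected unless $p=d/(d-2)$. For this exponent we prove that the source condition holds on a dense class of analytic conductivities of arbitrary contrast. We deduce the rate $O(\delta^{1/2})$ in the whole domain for a mixed least-squares neural network method with $O(|\log\delta|^d)$ fixed boundary currents. The competing tensors are only assumed bounded and measurable. The rate holds globally at small contrast, and in an $L^2$ neighborhood of the exact conductivity at any contrast. The squared spectral norm gives the same rate at small contrast in all dimensions, but can fail at large contrast unless $d=4$.
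\end{abstract}

\section{Introduction}\label{sec:intro}
Internal measurements make conductivity imaging far more stable than boundary measurements do, but they may be unavailable in part of the object. There the image depends strongly on the regularization. In this work we study which penalties produce the correct image. Let $\Omega\subset\{|x|<1\}\subset\R^d$, $d\ge2$, be a domain with a smooth connected boundary. For a current $g\in L^2(\partial\Omega)$ with zero mean, let $u=u(A;g)$ solve
\begin{equation}\label{eqn:pde}
\left\{\begin{aligned}
-\nabla\cdot(A\nabla u)&=0,&&\mbox{in }\Omega,\\
\vec n\cdot(A\nabla u)&=g,&&\mbox{on }\partial\Omega,
\end{aligned}\right.\qquad \int_{\partial\Omega}u\,\d S=0.
\end{equation}
With $\mathcal S_d$ the symmetric $d\times d$ matrices and $0<c_0<c_1$, the admissible set is
\[
\cK=\{A\in L^\infty(\Omega;\mathcal S_d):\ c_0I\le A\le c_1I\mbox{ a.e.}\}.
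\]
The unobserved region, or hole, is a nonempty connected open set $D$ with $\overline D\subset\Omega$. The inverse problem is to recover the exact conductivity $A^\dag$ in all of $\Omega$ from noisy values of $\nabla u(A^\dag;g)$ in $\omega=\Omega\setminus\overline D$.

For data in the whole domain, Cen, Jin, Li and Zhou \cite{CJLZ} combine the mixed formulation of Kohn and Lowe \cite{KL} with deep neural networks (DNNs) and an $L^2$ penalty on $A$. They obtain the rate $O(\delta^{1/2})$ under the projected source condition of Deckelnick and Hinze \cite{DH}. They also compute reconstructions from data in a band around a hole, a case outside their analysis. This suggests the following question. \emph{Can such a penalty select the exact conductivity inside the hole, and can the source condition and the rate hold there?} We test this on isotropic $A^\dag=qI$, while the reconstruction ranges over all of $\cK$.

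Inside the hole one faces the anisotropic Calder\'on problem, whose data are invariant under changes of variables \cite{KV}. For smooth tensors and $d\ge3$ this is the only obstruction to uniqueness \cite{OAI1,CFKU}. For bounded measurable coefficients and $d=3$, uniqueness fails even in the scalar case \cite{OAI2}. Stability is logarithmic under finite smoothness bounds \cite{Ale,Man}. Lipschitz or H\"older estimates are known when both conductivities lie in a finite-dimensional class \cite{AV,Car}, or in special classes of very smooth functions; see \cite[Section 1.3]{AAFS} for a review. Rondi \cite{Ron} proved that least-squares functionals attain their minimum on $\cK$. Convergence rates for scalar impedance tomography have been derived under source conditions \cite{JM,Kal}. Hohage and Weidling \cite{HW} verified a logarithmic variational source condition in inverse scattering by means of complex geometrical optics (CGO) solutions. In the plane, Kolehmainen, Lassas and Ola \cite{KLO} fix the change of variables by minimizing the anisotropy. We are not aware of an earlier verification of the classical source condition for the nonlinear Calder\'on problem on a dense class of conductivities, or of a H\"older rate on such a class with measurable anisotropic competitors.

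We consider the penalties
\[
R_p(A)=\int_\Omega|A|^p\,\d x\quad(p\ge1),\qquad R_{\rm sp}(A)=\int_\Omega\lambda_{\max}(A)^2\,\d x,
\]
where $|\cdot|$ is the Frobenius norm. Both $R_2$ and $R_{\rm sp}$ occur in \cite{CJLZ}: the penalty is defined there by the spectral norm and analyzed as a Hilbert norm. In a hole they behave differently. Let $p_*=d/(d-2)$ for $d\ge3$. Our results are as follows.
\begin{itemize}
\item[(i)] If $q$ is not constant in $D$, then $R_p$ does not select $qI$ unless $p=p_*$, even from exact data for all currents (Theorem \ref{thm:obstruction}). Thus $R_2$ can succeed only for $d=4$, and $d=3$ requires a cubic penalty.
\item[(ii)] For $p=p_*$ the source condition holds on a dense class of analytic $q$, without any smallness assumption (Theorem \ref{thm:source}).
\item[(iii)] On this class, $R_{p_*}$ gives the rate $O(\delta^{1/2})$, locally in general and globally at small contrast (Theorems \ref{thm:stab} and \ref{thm:rate}). The penalty $R_{\rm sp}$ gives the global rate at small contrast for all $d\ge2$, but can fail at large contrast if $d\neq4$ (Remark \ref{rem:sp}).
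\end{itemize}
Here the contrast is measured by the constant $M$ in Assumption \ref{ass:q}. The classical rate theorem \cite{EKN} needs a small source element. At large contrast we prove a second-order condition instead, in the spirit of Ito and Jin \cite{IJ}.

Section \ref{sec:alg} describes the algorithm and identifies the exponent. Section \ref{sec:source} verifies the source condition, Section \ref{sec:error} contains the error analysis, and Section \ref{sec:disc} discusses the scope of the results. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm of scalars, vectors and matrices. Further, $a\otimes b=ab^\top$, $a\odot b=\sym(a\otimes b)$ and $\dev A=A-d^{-1}(\tr A)I$. The products $a\cdot b$ and $A:B$ are bilinear on complex arguments, and the Fourier transform is normalized by $f(x)=\int e^{ik\cdot x}\hat f(k)\,\d k$. The generic constant $c>0$ never depends on the noise level, the penalty parameter, the DNN accuracy or the number of currents.

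\section{Reconstruction algorithm}\label{sec:alg}
\subsection{Mixed least-squares DNN with partial data}
For $m\ge0$, let $\mathcal G_m$ consist of the functions $\vec n\cdot P$ on $\partial\Omega$ with their means subtracted, where $P$ is a polynomial vector field of degree at most $m$. Its dimension satisfies $N_m\le d\binom{m+d}{d}$. Fix an orthonormal sequence $(g_i)$ in $L^2(\partial\Omega)$ such that $g_1,\dots,g_{N_m}$ span $\mathcal G_m$ for every $m$. These currents do not depend on $A^\dag$. With $u_i^\dag=u(A^\dag;g_i)$, the data $z_i^\delta$ satisfy
\[
\|\nabla(z_i^\delta-u_i^\dag)\|_{L^2(\omega)}\le\delta,\qquad i=1,\dots,N_m.
\]
In the mixed loss for partial data in \cite[Section 4.1]{CJLZ}, $A|_D$ appears only in the penalty, which favors $c_0I$. To impose the equation in $D$, we represent the potentials by DNNs too, as in the physics informed loss used there for comparison. Let $\theta$ collect the parameters of $\tanh$ networks $A_\theta$, $\sigma_{i,\theta}$ and $v_{i,\theta}$, and let $P_\cK$ clip the eigenvalues to $[c_0,c_1]$. For a penalty $R$ and $\gamma>0$, the population loss is
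\begin{equation}\label{eqn:loss}
\begin{aligned}
J_\gamma(\theta)&=\mathcal E(\theta)^2+\gamma R(P_\cK(A_\theta)),\\
\mathcal E(\theta)^2&=\sum_{i=1}^{N_m}i^{-2}\Big(\|\sigma_{i,\theta}-P_\cK(A_\theta)\nabla v_{i,\theta}\|^2+\|\nabla\cdot\sigma_{i,\theta}\|^2\\
&\qquad\qquad+\|\vec n\cdot\sigma_{i,\theta}-g_i\|_{L^2(\partial\Omega)}^2+\|\nabla(v_{i,\theta}-z_i^\delta)\|_{L^2(\omega)}^2\Big).
\end{aligned}
\end{equation}
We say that a compact parameter set $\mathfrak P_\epsilon$ has accuracy $\epsilon$ if it contains $\theta_\epsilon$ with
\begin{equation}\label{eqn:approx}
\|A_{\theta_\epsilon}-A^\dag\|_{L^\infty(\Omega)}+\|v_{i,\theta_\epsilon}-u_i^\dag\|_{H^1(\Omega)}+\|\sigma_{i,\theta_\epsilon}-A^\dag\nabla u_i^\dag\|_{H^1(\Omega)}\le\epsilon,\quad i\le N_m.
\end{equation}
For smooth $A^\dag$ such sets exist for all $\epsilon$ and $m$, because $\tanh$ networks approximate smooth functions arbitrarily well in $W^{1,\infty}(\Omega)$ \cite[Proposition 4.8]{GR}.

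\subsection{Choice of the penalty}
For a diffeomorphism $F$ of $\overline\Omega$, let
\[
F_*A=\big(|\det\nabla F|^{-1}\nabla F\,A\,\nabla F^\top\big)\circ F^{-1}.
\]
If $F$ is the identity near $\partial\Omega$, a change of variables gives $u(F_*A;g)=u(A;g)\circ F^{-1}$. For $X\in C_c^\infty(\Omega)^d$ and small $|t|$, we set
\begin{equation}\label{eqn:At}
F_t(x)=x+tX(x),\qquad A_t=(F_t)_*A^\dag.
\end{equation}
We call $A^\dag$ \emph{locally $R$-minimal} if $R(A^\dag)\le R(A)$ for all $A\in\cK$ in some $L^2$ neighborhood of $A^\dag$ that satisfy $u(A;g)=u(A^\dag;g)$ in $\omega$ for every $g$. The classical method of inner variations gives a necessary condition.

\begin{theorem}\label{thm:obstruction}
Let $R(A)=\int_\Omega W(A)\,\d x$, with $W$ of class $C^1$ on the positive definite matrices. Let $A^\dag$ be locally $R$-minimal, with eigenvalues in a compact subset of $(c_0,c_1)$. Then, in the sense of distributions,
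\begin{equation}\label{eqn:eshelby}
\nabla\cdot\Big(2W'(A^\dag)A^\dag+\big(W(A^\dag)-W'(A^\dag):A^\dag\big)I\Big)=0\quad\mbox{in }D.
\end{equation}
If $R=R_p$ and $A^\dag=qI$, then either $p(d-2)=d$ or $q$ is constant in $D$.
\end{theorem}
\begin{proof}
Take $X\in C_c^\infty(D)^d$. For small $|t|$, the tensor $A_t$ belongs to $\cK$ and gives the same data as $A^\dag$. Moreover $A_t\to A^\dag$ in $L^2(\Omega)$ as $t\to0$. With $j_t=\det\nabla F_t$,
\begin{equation}\label{eqn:RAt}
R(A_t)=\int_\Omega W\big(j_t^{-1}\nabla F_tA^\dag\nabla F_t^\top\big)j_t\,\d x.
\end{equation}
The derivative at $t=0$ must vanish. It equals the inner product of $\nabla X$ with the matrix in \eqref{eqn:eshelby}, which proves \eqref{eqn:eshelby}. For $W=|\cdot|^p$ and $A^\dag=qI$, that matrix is $d^{p/2}q^p(2p/d+1-p)I$.
\end{proof}

This obstruction carries over to the algorithm. Suppose that a smooth $\tilde A\in\cK$ gives the same data as $A^\dag$, that $R(\tilde A)<R(A^\dag)$, and that \eqref{eqn:approx} can also be met for $\tilde A$. By comparison, the penalty of a minimizer of \eqref{eqn:loss} is at most $R(\tilde A)+c\epsilon+c(\epsilon+\delta)^2/\gamma$. So the minimizers stay away from $A^\dag$ as $\epsilon$ and $(\epsilon+\delta)^2/\gamma$ tend to zero.

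\begin{remark}\label{rem:sp}
Theorem \ref{thm:obstruction} does not apply to $R_{\rm sp}$, which is not differentiable at $qI$. By \eqref{eqn:RAt}, the right derivative of $R_{\rm sp}(A_t)$ at $t=0$ is
\[
\int_\Omega q^2\big(4\lambda_{\max}(\sym\nabla X)-\nabla\cdot X\big)\,\d x.
\]
Let $d\ne4$, and take $X\in C_c^\infty(D)^d$ with $X(x)=\pm x$ on a ball, where $\pm(4-d)<0$. The derivative is negative if $q$ is sufficiently large on that ball compared with its $L^2$ norm elsewhere. Then $qI$ is not locally $R_{\rm sp}$-minimal, for any bounds $c_0<\inf q$ and $c_1>\sup q$.
\end{remark}

At the critical exponent the obstruction disappears. The reason is that $\int(\det A)^{1/(d-2)}$ is the volume of the Riemannian metric associated with $A$ \cite{LU}.

\begin{lemma}\label{lem:orbit}
Let $d\ge3$, and let $A^\dag=qI$ and $A=F_*A^\dag$ belong to $\cK$. Then
\[
R_{p_*}(A)-R_{p_*}(A^\dag)\ge c\|\dev A\|^2,\qquad c=c(d,c_0,c_1)>0.
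\]
\end{lemma}
\begin{proof}
By the arithmetic-geometric mean inequality, $|A|^2\ge|\dev A|^2+d(\det A)^{2/d}$. The derivative of $s\mapsto s^{p_*/2}$ has a positive lower bound on $[dc_0^2,dc_1^2]$. Hence
\[
|A|^{p_*}\ge d^{p_*/2}(\det A)^{1/(d-2)}+c|\dev A|^2.
\]
Since $(\det A)\circ F=|\det\nabla F|^{2-d}q^d$, the first term on the right integrates to $R_{p_*}(A^\dag)$.
\end{proof}

The lemma concerns only changes of variables of $A^\dag$. To compare $A^\dag$ with arbitrary elements of $\cK$, and to allow noise, we need a source condition.

\section{Verification of the source condition}\label{sec:source}
The following assumption is in force from now on.

\begin{assumption}\label{ass:q}
$A^\dag=qI$ with $c_0<q<c_1$ on $\overline\Omega$, and $q=e^\phi$ for a real function $\phi$ on $\R^d$ with $|\hat\phi(k)|\le Me^{-7|k|}$ for some $M<\infty$.
\end{assumption}

For example, $\phi$ may be any finite linear combination of Gaussians, or any real function with $\hat\phi\in C_c^\infty(\R^d)$. Thus the admissible $q$ are dense, in every $C^j(\overline\Omega)$ norm, among smooth functions with values in $(c_0,c_1)$. The number $7$ is not optimized.

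Let $\mathbb B=\{z\in\mathbb C^d:|z|<2\}$. Let $\cU$ be the set of real solutions of $\nabla\cdot(q\nabla u)=0$ in $\{|x|<2\}$, with zero mean on $\partial\Omega$, for which $q\nabla u$ extends holomorphically to $\mathbb B$ with $|q\nabla u|\le1$. By Montel's theorem, $\cU$ is compact in $C^2(\overline\Omega)$. For a finite signed measure $\nu$ on $\cU$, with total variation $\|\nu\|$ and negative part $\nu^-$, define on $\Omega$
\[
S_\nu=\int_\cU\nabla u\otimes\nabla u\,\d\nu(u).
\]
We want to represent a subgradient of the penalty in this form. In this section, constants may depend on $q$. When $M\le M_1$, with $M_1=M_1(d)$ sufficiently small, they depend on $d$ only.

\subsection{Auxiliary solutions}
Let $\varpi(k)=(1+|k|)^2e^{6|k|}$. We use the spaces of functions on $\R^d$ with the norms
\[
\|f\|_{\cW_0}=\|e^{6|k|}\hat f\|_{L^1},\qquad\|f\|_\cW=\|\varpi\hat f\|_{L^1},\qquad\|f\|_\cA=\|\varpi\hat f\|_{L^1}+\|\varpi\hat f\|_{L^\infty}.
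\]
The weights are submultiplicative. Hence $\cW_0$ and $\cW$ are Banach algebras, and $\|fh\|_\cA\le\|f\|_\cA\|h\|_\cW$. An element of $\cW_0$ is holomorphic in $\{|\operatorname{Im}z|<6\}$ and bounded there by its norm. The derivatives of $\phi$ and the functions $q^s-1$, $s\in\R$, belong to $\cA$, with norms $O(M)$ for $M\le1$. By local integrability of their symbols, $\nabla\Delta^{-1}:\cA\to\cW$ is bounded for $d\ge2$, and $\Delta^{-1}:\cA\to\cW$ is bounded for $d\ge3$.

\begin{lemma}\label{lem:solve}
Let $d\ge3$, or let $d=2$ and $M\le M_1$. For $f\in\cA$, the equation $\nabla\cdot(q\nabla w)=qf$ has a solution on $\R^d$ with $\|\nabla w\|_\cW\le c\|f\|_\cA$. If $d\ge3$, one can also achieve $\|w\|_\cW\le c\|f\|_\cA$.
\end{lemma}
\begin{proof}
Let $KZ=\nabla\Delta^{-1}(\nabla\phi\cdot Z)$ for $Z\in\cW^d$. A solution of $Z+KZ=\nabla\Delta^{-1}f$ is a gradient $\nabla w$, and $\Delta w+\nabla\phi\cdot\nabla w=f$. For $d\ge3$ we may take $w=\Delta^{-1}(f-\nabla\phi\cdot Z)$. So it suffices to invert $I+K$.

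Acting on $\varpi\hat Z\in L^1$, the operator $K$ has a kernel $\mathsf k(k,k')$ bounded by $cM|k|^{-1}e^{-|k-k'|/2}$. Thus $\|K\|\le cM$, which settles the case $M\le M_1$. Now let $d\ge3$. The map $k'\mapsto\mathsf k(\cdot,k')\in L^1$ vanishes at infinity. It is continuous, because $|k|^{-1}\in L^2_{\rm loc}$ and translations are continuous in $L^2$. Its range is therefore relatively compact, and $K$ is compact. If $Z+KZ=0$, then $w=-\Delta^{-1}(\nabla\phi\cdot Z)\in\cW$ solves the homogeneous equation and vanishes at infinity. The maximum principle gives $Z=\nabla w=0$, and the Fredholm alternative applies.
\end{proof}

Next we construct the CGO solutions of \cite{SU} in $\cW$. The symbol estimate used for this is standard; see, e.g., \cite{HT}.

\begin{lemma}\label{lem:cgo}
Let $d\ge3$. There is $\tau_0\ge1$ such that, for $\zeta\in\mathbb C^d$ with $\zeta\cdot\zeta=0$ and $\tau=|\operatorname{Re}\zeta|\ge\tau_0$, the equation $\nabla\cdot(q\nabla u_\zeta)=0$ has a solution on $\R^d$, measurable in $\zeta$, with
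\[
q^{1/2}u_\zeta=e^{\zeta\cdot x}(1+r_\zeta),\quad q^{1/2}\nabla u_\zeta=e^{\zeta\cdot x}(\zeta+Y_\zeta),\quad \tau\|r_\zeta\|_\cW+\|Y_\zeta\|_{\cW_0}\le c.
\]
\end{lemma}
\begin{proof}
The potential $V=\frac12\Delta\phi+\frac14|\nabla\phi|^2$ satisfies $\varpi|\hat V|\le ce^{-|k|/2}$. The equation for $r_\zeta$ is
\[
\hat r_\zeta=p_\zeta^{-1}(\hat V+\hat V*\hat r_\zeta),\qquad p_\zeta(k)=-|k|^2+2i\zeta\cdot k.
\]
Write $\zeta=a+ib$, so that $a\perp b$ and $|a|=|b|=\tau$. Then $p_\zeta(k)=\tau^2-|k+b|^2+2ia\cdot(k+b)$. It vanishes on a sphere $\Sigma$ of codimension two and radius $\tau$, and $|p_\zeta(k)|\ge\frac\tau2\operatorname{dist}(k,\Sigma)$. In any unit ball, the points within distance $s\le1$ of $\Sigma$ have measure at most $cs^2$. Hence
\[
\sup_{k'}\int e^{-|k-k'|/2}|p_\zeta(k)|^{-1}\,\d k\le c/\tau.
\]
Since $\varpi(k)\le\varpi(k-k')\varpi(k')$, the Neumann series for $r_\zeta$ converges in $\cW$ for large $\tau$, and $\|r_\zeta\|_\cW\le c/\tau$. Finally, $Y_\zeta=\zeta r_\zeta+\nabla r_\zeta-\frac12(1+r_\zeta)\nabla\phi$.
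\end{proof}

\subsection{Superpositions of products of gradients}
For two solutions $u,u'$ of $\nabla\cdot(q\nabla u)=0$, the pair $w=uu'$, $S=\nabla u\odot\nabla u'$ satisfies
\begin{align}
\nabla\cdot(q\nabla w)&=2q\tr S,\label{eqn:law1}\\
2\nabla\cdot(qS)&=q\nabla\tr S.\label{eqn:law2}
\end{align}
Both follow by differentiation. The second is the usual conservation law of the stress-energy tensor. We show that it is the only constraint on $S\in\cA$.

For $k\ne0$, let $\Pi_k$ be the orthogonal projection onto $\{H\in\mathcal S_d:Hk=0,\ \tr H=0\}$, extended to complex matrices, and let $\Pi$ be the corresponding Fourier multiplier. If $S\in\cW_0$ satisfies \eqref{eqn:law2} and $\tr S=0$, then $qS$ is divergence free and trace free. Hence
\begin{equation}\label{eqn:unique}
S\in\cW_0,\quad\mbox{\eqref{eqn:law2} holds},\quad\tr S=0\qquad\Longrightarrow\qquad qS=\Pi(qS).
\end{equation}
The next proof treats products of CGO solutions as a perturbation of the Fourier system. Alberti and Santacesaria \cite{AS} used this idea for scalar potentials in $L^2$.

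\begin{lemma}\label{lem:rep}
Let $h\in\cA$.
\begin{itemize}
\item[{\rm(i)}] Let $d\ge3$, and let $H=\Pi H\in\cW_0$. There is a symmetric $S\in\cW_0$ satisfying \eqref{eqn:law2}, $\tr S=h$ and $\Pi(qS)=H$. On $\Omega$, its real and imaginary parts each have the form $S_\nu$ with $\|\nu\|\le c(\|h\|_\cA+\|H\|_{\cW_0})$.
\item[{\rm(ii)}] Let $d=2$, $M\le M_1$, and let $h$ be real. Then $h=\tr S_\nu$ on $\Omega$ with $\|\nu\|\le c\|h\|_\cA$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\tau(\xi)=\tau_1+|\xi|$, with $\tau_1\ge\tau_0$ to be chosen. Let $\mathcal X$ be the Banach space of pairs $(\rho,G)$ with $\rho\in\cW$ and $G=\Pi G\in\cW_0$, normed by
\[
\|(\rho,G)\|_{\mathcal X}=\int e^{6|\xi|}\big(\tau(\xi)^2|\hat\rho(\xi)|+|\hat G(\xi)|\big)\,\d\xi.
\]
For $\xi\ne0$, let $\pi_\xi$ be the probability measure on orthonormal pairs $(e,e')$ in $\xi^\perp$ that is invariant under the orthogonal group of $\xi^\perp$. With $\tau=\tau(\xi)$, set
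\[
\tilde\tau=(\tau^2-|\xi|^2/4)^{1/2},\qquad\eta=\tau e+i\tilde\tau e',\qquad\zeta^\pm=\tfrac i2\xi\pm\eta.
\]
Then $\zeta^\pm\cdot\zeta^\pm=0$, $|\operatorname{Re}\zeta^\pm|=\tau$ and $\zeta^+\odot\zeta^-=-\frac14\xi\otimes\xi-\eta\otimes\eta$.

We need two averages. Let $P_\xi$ be the projection onto $\xi^\perp$. For fixed $e$, the averages of $e'$ and $e'\otimes e'$ are $0$ and $(P_\xi-e\otimes e)/(d-2)$. For $T=\Pi_\xi T$, the moments of the unit sphere in $\xi^\perp$ give $\int Te\cdot e\,\d\pi_\xi=0$ and $\int(Te\cdot e)\,e\otimes e\,\d\pi_\xi=2T/(d^2-1)$. Since $\Pi_\xi$ annihilates $\xi\otimes\xi$ and $P_\xi$, we obtain
\begin{equation}\label{eqn:avg}
\Pi_\xi\int\zeta^+\odot\zeta^-\,\d\pi_\xi=0,\qquad-\kappa(\xi)\,\Pi_\xi\int(Te\cdot e)\,\zeta^+\odot\zeta^-\,\d\pi_\xi=T,
\end{equation}
where $\kappa(\xi)=\frac12(d^2-1)\big(\tau^2+\tilde\tau^2/(d-2)\big)^{-1}\le c\tau^{-2}$.

Given $(\rho,G)\in\mathcal X$, define the complex measure
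\[
\d\mu=\big(\hat\rho(\xi)-\kappa(\xi)\hat G(\xi)e\cdot e\big)\,\d\pi_\xi(e,e')\,\d\xi.
\]
With $c$ independent of $\tau_1$, it satisfies
\begin{equation}\label{eqn:mu}
\int\tau^2e^{6|\xi|}\,\d|\mu|\le c\|(\rho,G)\|_{\mathcal X}.
\end{equation}
Set
\[
w=\int u_{\zeta^+}u_{\zeta^-}\,\d\mu,\qquad S=\int\nabla u_{\zeta^+}\odot\nabla u_{\zeta^-}\,\d\mu,\qquad\mathcal T(\rho,G)=(qw,\Pi(qS)).
\]
By Lemma \ref{lem:cgo},
\[
qu_{\zeta^+}u_{\zeta^-}=e^{i\xi\cdot x}(1+\tilde r),\qquad q\nabla u_{\zeta^+}\odot\nabla u_{\zeta^-}=e^{i\xi\cdot x}(\zeta^+\odot\zeta^-+\tilde Y),
\]
with $\|\tilde r\|_\cW\le c/\tau$ and $\|\tilde Y\|_{\cW_0}\le c\tau$. By \eqref{eqn:avg}, the leading terms contribute exactly $(\rho,G)$ to $\mathcal T(\rho,G)$. Since $\tau(\xi+k)\le\tau(\xi)(1+|k|)$, the remainders obey
\[
\big\|\big(e^{i\xi\cdot x}\tilde r,\Pi(e^{i\xi\cdot x}\tilde Y)\big)\big\|_{\mathcal X}\le e^{6|\xi|}\big(\tau^2\|\tilde r\|_\cW+\|\tilde Y\|_{\cW_0}\big)\le c\tau e^{6|\xi|}.
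\]
These bounds and \eqref{eqn:mu} give $w\in\cW$, $S\in\cW_0$ and $\|\mathcal T-I\|\le c/\tau_1$. Fix $\tau_1$ so that the last number is at most $\frac12$.

By Lemma \ref{lem:solve}, there is $w_h\in\cW$ with $\nabla\cdot(q\nabla w_h)=2qh$. Choose $(\rho,G)=\mathcal T^{-1}(qw_h,H)$. The integrals defining $w$ and $S$ converge uniformly on $\R^d$, so they inherit \eqref{eqn:law1} and \eqref{eqn:law2}. Since $w=w_h$, \eqref{eqn:law1} gives $\tr S=h$.

It remains to pass to real solutions. On $\mathbb B$ we have $|q\nabla u_{\zeta^\pm}|\le c\tau e^{3\tau}$. Hence, up to additive constants, the real and imaginary parts of $u_{\zeta^\pm}$ lie in $c\tau e^{3\tau}\cU$. For $u,u'\in\cU$, the functions $v_\pm=(u\pm u')/2$ lie in $\cU$, and
\[
\nabla u\odot\nabla u'=\nabla v_+\otimes\nabla v_+-\nabla v_-\otimes\nabla v_-.
\]
So $\operatorname{Re}S$ and $\operatorname{Im}S$ have the form $S_\nu$ with $\|\nu\|\le c\int\tau^2e^{6\tau}\,\d|\mu|$, and \eqref{eqn:mu} gives the stated bound.

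(ii) Take Calder\'on's frequencies $\zeta^\pm=\frac12(i\xi\pm\xi^\perp)$, where $\xi^\perp=(-\xi_2,\xi_1)$. For $\zeta=\zeta^\pm$, the field $e^{\zeta\cdot x}(\zeta+Y)$ is the gradient of a solution $u_\pm$ provided that
\[
\hat Y(k)=-\frac{a}{a\cdot a}\,\big(\nabla\phi\cdot(\zeta+Y)\big)^\wedge(k),\qquad a=\zeta+ik.
\]
We have $|a|/|a\cdot a|\le|a_1+ia_2|^{-1}+|a_1-ia_2|^{-1}$, and each term has the form $|k-k_0|^{-1}$ with $k_0\in\R^2$. So the multiplier maps $\cA$ to $\cW$ uniformly in $\zeta$. For small $M$, a Neumann series gives $\|Y\|_\cW\le cM|\xi|$. Therefore
\[
-2|\xi|^{-2}\nabla u_+\cdot\nabla u_-=e^{i\xi\cdot x}(1+r_\xi),\qquad\|r_\xi\|_\cW\le cM.
\]
The map $f\mapsto\int\hat f(\xi)e^{i\xi\cdot x}(1+r_\xi)\,\d\xi$ is within $cM$ of the identity on $\cW$. Let $f$ be the preimage of $h$. Then $S=-2\int|\xi|^{-2}\hat f(\xi)\nabla u_+\odot\nabla u_-\,\d\xi$ has trace $h$. Since $|q\nabla u_\pm|\le c|\xi|e^{3|\xi|}$ on $\mathbb B$, the last step of (i) applies to $\operatorname{Re}S$.
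\end{proof}

We can now verify the source condition.

\begin{theorem}\label{thm:source}
Let Assumption \ref{ass:q} hold.
\begin{itemize}
\item[{\rm(i)}] If $d\ge3$, there is a finite signed measure $\nu$ with $S_\nu=q^{p_*-1}I$ in $\Omega$. If moreover $M\le M_1$, it can be chosen with $\|\nu^-\|\le cM$.
\item[{\rm(ii)}] If $d\ge2$ and $M\le M_1$, there is a finite signed measure $\nu$ with $\tr S_\nu=2q$ and $S_\nu\ge I/d$ in $\Omega$, and $\|\nu^-\|\le cM$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:solve} with $f=-\partial_j\phi$ gives real solutions $U_j=x_j+w_j$ of $\nabla\cdot(q\nabla U_j)=0$ with $\nabla w_j\in\cW$. We have $\Delta w_j=-\nabla\cdot((q-1)\nabla U_j)$ and $(q-1)\nabla U_j\in\cA$. Hence $\nabla w_j\in\cA$. The tensor $S_0=\sum_j\nabla U_j\otimes\nabla U_j$ therefore satisfies $S_0-I\in\cA$, with norm $O(M)$ for $M\le M_1$. It obeys \eqref{eqn:law2}, and $S_0=S_{\nu_0}$ for a positive measure $\nu_0$.

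(i) For $S=q^sI$, identity \eqref{eqn:law2} reads
\begin{equation}\label{eqn:exponent}
\big(2(s+1)-ds\big)\,q^s\nabla q=0.
\end{equation}
This holds for $s=2/(d-2)=p_*-1$. Thus $S_1=q^{p_*-1}I-S_0\in\cA$ satisfies \eqref{eqn:law2}. Apply Lemma \ref{lem:rep}(i) with $h=\tr S_1$ and $H=\Pi(qS_1)$. By \eqref{eqn:unique}, the resulting tensor equals $S_1$. So $S_1=S_{\nu_1}$ with $\|\nu_1\|\le c\|S_1\|_\cA$, and we take $\nu=\nu_0+\nu_1$.

(ii) The function $h=2q-\frac2d\tr S_0$ has $\|h\|_\cA\le cM$. Lemma \ref{lem:rep}, with $H=0$ if $d\ge3$, gives $\nu_1$ with $\tr S_{\nu_1}=h$ and $\|\nu_1\|\le cM$. For $\nu=\frac2d\nu_0+\nu_1$ we get $\tr S_\nu=2q$ and $|S_\nu-\frac2dI|\le cM$ in $\Omega$. It remains to decrease $M_1$.
\end{proof}

\begin{remark}
Expanding one factor of $S_\nu$ in the states $u_i^\dag$ turns (i) into
\[
q^{p_*-1}I=\sum_i\nabla u_i^\dag\odot\nabla\psi_i.
\]
This is the source condition of \cite{DH,CJLZ} for the penalty $R_{p_*}$, with adjoint states $\psi_i$ that now solve the homogeneous equation. By \eqref{eqn:exponent}, no other power of a nonconstant $q$ has such a representation.
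\end{remark}

\section{Error analysis}\label{sec:error}
\subsection{Stability estimate}
Let $A\in\cK$ and $u\in\cU$. Put $g_u=\vec n\cdot q\nabla u$ and $w_A^u=u(A;g_u)-u$, and define
\[
E_A(u)=(A\nabla w_A^u,\nabla w_A^u),\qquad\cD(A)=\sup_{u\in\cU}|(g_u,w_A^u)_{L^2(\partial\Omega)}|,
\]
\[
\cD_m(A)^2=\sum_{i=1}^{N_m}i^{-2}\|u(A;g_i)-u_i^\dag\|_{L^2(\partial\Omega)}^2.
\]

\begin{lemma}\label{lem:basic}
For $A\in\cK$, $u\in\cU$, $m\ge0$ and any finite signed measure $\nu$ on $\cU$,
\begin{gather}
0\le E_A(u)\le c_0^{-3}\|A-A^\dag\|^2,\label{eqn:E}\\
\Big|(A-A^\dag,S_\nu)-\int_\cU E_A\,\d\nu\Big|\le\|\nu\|\,\cD(A),\label{eqn:id}\\
\cD(A)\le c\big(\cD_m(A)+2^{-m}\big).\label{eqn:finite}
\end{gather}
\end{lemma}
\begin{proof}
With $B=A-A^\dag$, the weak formulations give
\begin{equation}\label{eqn:w}
(A\nabla w_A^u,\nabla\varphi)=-(B\nabla u,\nabla\varphi),\qquad\varphi\in H^1(\Omega).
\end{equation}
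Taking $\varphi=w_A^u$ and using $|\nabla u|\le c_0^{-1}$ proves \eqref{eqn:E}. Taking $\varphi=u$ gives
\[
(g_u,w_A^u)_{L^2(\partial\Omega)}=(A\nabla(u+w_A^u),\nabla w_A^u)=E_A(u)-(B\nabla u,\nabla u),
\]
and integration over $\cU$ proves \eqref{eqn:id}.

By Cauchy's estimates on complex lines, $q\nabla u$ differs from its Taylor polynomial of degree $m$ by at most $2^{-m}$ on $\overline\Omega$. Hence $\operatorname{dist}(g_u,\mathcal G_m)\le c2^{-m}$ in $L^2(\partial\Omega)$. Since $N_m$ grows polynomially, the coefficients $a_i=(g_u,g_i)_{L^2(\partial\Omega)}$ satisfy $\sum_i i^2a_i^2\le c$. The map $g\mapsto u(A;g)|_{\partial\Omega}$ is bounded on $L^2(\partial\Omega)$ uniformly in $A\in\cK$. Therefore
\[
\|w_A^u\|_{L^2(\partial\Omega)}\le\sum_{i\le N_m}|a_i|\,\|u(A;g_i)-u_i^\dag\|_{L^2(\partial\Omega)}+c2^{-m}\le c\big(\cD_m(A)+2^{-m}\big),
\]
which proves \eqref{eqn:finite}.
\end{proof}

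For $d\ge3$, let $W=|\cdot|^{p_*}$. Then $W'(qI)$ is a positive constant multiple of $q^{p_*-1}I$. We rescale the measure in Theorem \ref{thm:source}(i) so that $S_\nu=W'(A^\dag)$. Since $W''(A)\ge p_*\min(1,p_*-1)|A|^{p_*-2}$, the Bregman distance satisfies
\begin{equation}\label{eqn:breg}
\mathcal B(A):=R_{p_*}(A)-R_{p_*}(A^\dag)-(A-A^\dag,S_\nu)\ge\beta_0\|A-A^\dag\|^2,\qquad A\in\cK,
\end{equation}
where $2\beta_0>0$ is a lower bound for $W''$ on $\{c_0I\le A\le c_1I\}$. By \eqref{eqn:id},
\begin{equation}\label{eqn:split}
\Big|R_{p_*}(A)-R_{p_*}(A^\dag)-\mathcal B(A)-\int_\cU E_A\,\d\nu\Big|\le\|\nu\|\,\cD(A).
\end{equation}
If $\nu^-$ is large, the integral cannot be absorbed into $\mathcal B(A)$. We then use the second variation. For $B\in L^2(\Omega;\mathcal S_d)$, let $\dot w_B^u$ have zero boundary mean and solve $(q\nabla\dot w_B^u,\nabla\varphi)=-(B\nabla u,\nabla\varphi)$ for all $\varphi\in H^1(\Omega)$. Define the continuous quadratic form
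\[
\cQ(B)=\frac12\int_\Omega W''(A^\dag)[B,B]\,\d x+\int_\cU(q\nabla\dot w_B^u,\nabla\dot w_B^u)\,\d\nu(u).
\]

\begin{lemma}\label{lem:second}
Let $d\ge3$. If $B\in L^2(\Omega;\mathcal S_d)$ and $(B\nabla u,\nabla u)=0$ for all $u\in\cU$, then $\cQ(B)\ge c\|B\|^2$, with $c>0$ independent of $B$.
\end{lemma}
\begin{proof}
Let $\cL X=2q\sym\nabla X-\nabla\cdot(qX)I$. We first show that $B=\cL X$ for some $X\in H_0^1(\Omega)^d$. When all solutions are tested, this is contained in \cite[Theorem 1.3]{CFKU}; we give a direct proof for the class $\cU$.

Extend $B$ by zero. Then $\int B:S=0$ for every $S$ in Lemma \ref{lem:rep}(i). For $h=0$, \eqref{eqn:unique} gives $S=H/q$, and $H=\Pi H\in\cW_0$ is arbitrary. Hence $\Pi(B/q)=0$. The kernel of $\Pi_k$ consists of the matrices $k\odot a+sI$, and $|k||a|+|s|\le c|k\odot a+sI|$. The Fourier transform of $B/q$ lies in $L^2\cap L^\infty$, and $d\ge3$. Therefore
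\[
B/q=2\sym\nabla X+sI\qquad\mbox{with real }X\in H^1(\R^d)^d,\ s\in L^2(\R^d).
\]
On the connected set $\R^d\setminus\overline\Omega$, $X$ is a conformal Killing field, and hence a polynomial. Being square integrable, it vanishes there. So $X\in H_0^1(\Omega)^d$. Now $B-\cL X=s_1I$ with $s_1\in L^2(\Omega)$, and \eqref{eqn:law2} gives $\int_\Omega\cL X:S=0$. Thus $\int_\Omega s_1h=0$ for all $h\in\cA$, and $s_1=0$.

Next let $X\in C_c^\infty(\Omega)^d$, and take $A_t$ from \eqref{eqn:At}. Then $\cD(A_t)=0$, and $A_t=A^\dag+t\cL X+O(t^2)$ uniformly. By \eqref{eqn:w}, $w_{A_t}^u/t\to\dot w_{\cL X}^u$ in $H^1(\Omega)$, uniformly in $u\in\cU$. So \eqref{eqn:split} gives
\begin{equation}\label{eqn:orbit2}
R_{p_*}(A_t)-R_{p_*}(A^\dag)=t^2\cQ(\cL X)+o(t^2).
\end{equation}
Lemma \ref{lem:orbit} now implies $\cQ(\cL X)\ge c\|\dev\sym\nabla X\|^2$. Integration by parts gives
\[
\|\dev\sym\nabla X\|^2=\tfrac12\|\nabla X\|^2+\big(\tfrac12-\tfrac1d\big)\|\nabla\cdot X\|^2.
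\]
By Poincar\'e's inequality, $\cQ(\cL X)\ge c\|\cL X\|^2$. This extends to $H_0^1(\Omega)^d$ by density.
\end{proof}

The main estimate is a variational source condition in the sense of \cite{HKPS}, with a linear dependence on the data misfit.

\begin{theorem}\label{thm:stab}
Let Assumption \ref{ass:q} hold. There is $M_0=M_0(d,c_0,c_1)>0$ for which the following is true. Consider either of the cases
\begin{itemize}
\item[{\rm(a)}] $M\le M_0$, $r_0=\infty$, and $R=R_{p_*}$ with $d\ge3$ or $R=R_{\rm sp}$ with $d\ge2$;
\item[{\rm(b)}] $M$ is arbitrary, $R=R_{p_*}$ with $d\ge3$, and $r_0=r_0(q,\Omega,c_0,c_1)>0$ is sufficiently small.
\end{itemize}
Then there are $\beta,c>0$ such that, for all $m\ge0$ and all $A\in\cK$ with $\|A-A^\dag\|\le r_0$,
\begin{equation}\label{eqn:stab}
\beta\|A-A^\dag\|^2\le R(A)-R(A^\dag)+c\big(\cD_m(A)+2^{-m}\big).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eqn:finite}, it suffices to prove \eqref{eqn:stab} with $c\cD(A)$ as the last term.

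(a) For $R_{p_*}$, we combine \eqref{eqn:breg}, \eqref{eqn:id} and \eqref{eqn:E} to get
\[
R(A)-R(A^\dag)\ge\big(\beta_0-c_0^{-3}\|\nu^-\|\big)\|A-A^\dag\|^2-\|\nu\|\,\cD(A).
\]
Since $\|\nu^-\|\le cM$, the claim follows for small $M_0$. For $R_{\rm sp}$, take $\nu$ from Theorem \ref{thm:source}(ii) and put $\lambda=\lambda_{\max}(A)$. Since $\tr S_\nu=2q$ and $S_\nu\ge I/d$, we have pointwise
\[
\lambda^2-q^2-(A-qI):S_\nu=(\lambda-q)^2+(\lambda I-A):S_\nu\ge(\lambda-q)^2+\frac{|\lambda I-A|^2}{dc_1}.
\]
The right side is at least $c(d,c_1)|A-qI|^2$. So the analogue of \eqref{eqn:breg} holds, and the same argument applies.

(b) Suppose that the claim fails. Then there are $A_n\in\cK$ with $0<t_n=\|A_n-A^\dag\|\to0$ and
\[
R(A_n)-R(A^\dag)+n\cD(A_n)\le t_n^2/n.
\]
Together with \eqref{eqn:split}, \eqref{eqn:breg} and \eqref{eqn:E}, this implies
\begin{equation}\label{eqn:contra}
\cD(A_n)=o(t_n^2),\qquad\limsup_{n\to\infty}t_n^{-2}\Big(\mathcal B(A_n)+\int_\cU E_{A_n}\,\d\nu\Big)\le0.
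\end{equation}
Along a subsequence, $A_n\to A^\dag$ a.e. and $B_n=(A_n-A^\dag)/t_n\rightharpoonup B$ in $L^2(\Omega)$. Applying \eqref{eqn:id} to point masses shows that $(B\nabla u,\nabla u)=0$ for all $u\in\cU$. Hence $\cQ(B)\ge c\|B\|^2$ by Lemma \ref{lem:second}.

We bound the two terms in \eqref{eqn:contra} from below. By Taylor's formula, $t_n^{-2}\mathcal B(A_n)=\int_\Omega G_n[B_n,B_n]$, where the forms $G_n\ge\beta_0$ are uniformly bounded and converge a.e. to $\frac12W''(A^\dag)$. Expanding around $B$ and using $\|B_n-B\|^2\to1-\|B\|^2$, we get
\begin{equation}\label{eqn:lsc1}
\liminf_{n\to\infty}t_n^{-2}\mathcal B(A_n)\ge\frac12\int_\Omega W''(A^\dag)[B,B]\,\d x+\beta_0(1-\|B\|^2).
\end{equation}

The second term is integrated against a signed measure, so weak lower semicontinuity does not apply directly. We use correctors common to all $u$, as in homogenization \cite{MT}. Fix $u\in\cU$. By \eqref{eqn:w}, $y_n=w_{A_n}^u/t_n-\dot w_B^u\rightharpoonup0$ in $H^1(\Omega)$. With $e_j$ the coordinate vectors, let $\chi_n^j$ have zero boundary mean and solve
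\[
(A_n\nabla\chi_n^j,\nabla\varphi)=-((B_n-B)e_j,\nabla\varphi),\qquad\varphi\in H^1(\Omega).
\]
Then $\chi_n^j\to0$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. Put $\tilde y_n=\sum_j\partial_ju\,\chi_n^j$. For any $\varphi_n\rightharpoonup0$ in $H^1(\Omega)$,
\begin{align*}
(A_n\nabla\tilde y_n,\nabla\varphi_n)&=\sum_j\big(A_n\nabla\chi_n^j,\nabla(\varphi_n\partial_ju)\big)+o(1)\\
&=-(B_n\nabla u,\nabla\varphi_n)+o(1)=(A_n\nabla y_n,\nabla\varphi_n)+o(1).
\end{align*}
The last step uses \eqref{eqn:w} and the strong convergence of $A_n\nabla\dot w_B^u$. The choice $\varphi_n=y_n-\tilde y_n$ yields $\|\nabla(y_n-\tilde y_n)\|\to0$. Consequently
\[
t_n^{-2}E_{A_n}(u)=(q\nabla\dot w_B^u,\nabla\dot w_B^u)+(\Gamma_n,\nabla u\otimes\nabla u)+o(1),\qquad(\Gamma_n)_{jk}=A_n\nabla\chi_n^j\cdot\nabla\chi_n^k.
\]
All terms are bounded uniformly in $n$ and $u$, so we may integrate against $\nu$ by dominated convergence. The matrix field $\Gamma_n$ is positive semidefinite and independent of $u$. Its contribution is $\int_\Omega\Gamma_n:S_\nu$, which is nonnegative because $S_\nu=W'(A^\dag)>0$. Combining this with \eqref{eqn:lsc1} and \eqref{eqn:contra} gives
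\[
0\ge\cQ(B)+\beta_0(1-\|B\|^2)\ge c\|B\|^2+\beta_0(1-\|B\|^2).
\]
Since $\|B\|\le1$, this is a contradiction.
\end{proof}

\begin{remark}
For $R_{p_*}$, the exponent $2$ in \eqref{eqn:stab} cannot be lowered. Take $0\ne X\in C_c^\infty(D)^d$ and $\tilde A_t=(1-Lt^2)A_t$. By \eqref{eqn:orbit2}, $R_{p_*}(\tilde A_t)\le R_{p_*}(A^\dag)$ for large fixed $L$ and small $t$. The data of $\tilde A_t$ in $\omega$ are those of $A^\dag$ divided by $1-Lt^2$. Thus $\cD_m(\tilde A_t)=O(t^2)$ uniformly in $m$, whereas $\|\tilde A_t-A^\dag\|\ge c|t|$.
\end{remark}

\subsection{Error estimate for the DNN approximation}
\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:q} hold, and let $R$ and $r_0$ be as in Theorem \ref{thm:stab}. Let $\mathfrak P_\epsilon$ have accuracy $\epsilon\le r_0|\Omega|^{-1/2}$. Let $\theta^*$ minimize $J_\gamma$ over all $\theta\in\mathfrak P_\epsilon$ with $\|P_\cK(A_\theta)-A^\dag\|\le r_0$; in case {\rm(a)} this constraint is void. Then, with $\eta=\epsilon+\delta$,
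\[
\|P_\cK(A_{\theta^*})-A^\dag\|_{L^2(\Omega)}\le c\big(\gamma^{-1}\eta^2+\eta+\gamma+2^{-m}\big)^{1/2}.
\]
\end{theorem}
\begin{proof}
The projection $P_\cK$ is pointwise nonexpansive in the Frobenius norm. So $\theta_\epsilon$ is feasible, and a minimizer exists by compactness. Write $A=P_\cK(A_{\theta^*})$, $\mathcal E=\mathcal E(\theta^*)$, $v_i=v_{i,\theta^*}$ and $\sigma_i=\sigma_{i,\theta^*}$. The norms $\|\nabla u_i^\dag\|$ are uniformly bounded, and $\sum i^{-2}<\infty$. Hence \eqref{eqn:approx} gives
\begin{equation}\label{eqn:comp}
\mathcal E^2+\gamma R(A)\le J_\gamma(\theta_\epsilon)\le c\eta^2+\gamma R(A^\dag)+c\gamma\epsilon.
\end{equation}
For $\varphi\in H^1(\Omega)$, integration by parts yields
\[
\big(A\nabla(v_i-u(A;g_i)),\nabla\varphi\big)=(A\nabla v_i-\sigma_i,\nabla\varphi)-(\nabla\cdot\sigma_i,\varphi)+(\vec n\cdot\sigma_i-g_i,\varphi)_{L^2(\partial\Omega)}.
\]
Take for $\varphi$ the function $v_i-u(A;g_i)$ minus its mean. Then $\|\nabla(v_i-u(A;g_i))\|$ is bounded by $c$ times the sum of the first three residual norms in \eqref{eqn:loss}. The fourth residual and the noise bound now give
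\[
\sum_{i\le N_m}i^{-2}\|\nabla(u(A;g_i)-u_i^\dag)\|_{L^2(\omega)}^2\le c(\mathcal E^2+\delta^2).
\]
The set $\omega$ contains a connected smooth collar of $\partial\Omega$, and the states have zero boundary mean. The Poincar\'e and trace inequalities on this collar give $\cD_m(A)\le c(\mathcal E+\delta)$. By \eqref{eqn:stab} and \eqref{eqn:comp},
\[
\mathcal E^2+\beta\gamma\|A-A^\dag\|^2\le c\eta^2+c\gamma(\eta+2^{-m}+\mathcal E).
\]
Since $c\gamma\mathcal E\le\mathcal E^2+c^2\gamma^2/4$, the assertion follows.
\end{proof}

\begin{remark}
The choice $\gamma\sim\epsilon\sim\delta$ and $m=\lceil\log_2(1/\delta)\rceil$ gives the rate $O(\delta^{1/2})$ from $O(|\log\delta|^d)$ currents. This is the rate obtained in \cite[Theorem 3.1]{CJLZ} from data in all of $\Omega$ under an assumed source condition. In case {\rm(b)} the constraint is inactive for small $\delta$, so $\theta^*$ is a local minimizer of $J_\gamma$ on $\mathfrak P_\epsilon$.
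\end{remark}

\section{Discussions}\label{sec:disc}
Estimate \eqref{eqn:stab} involves only boundary voltages, so it is also a statement about the Calder\'on problem. It does not conflict with logarithmic instability or with nonuniqueness in $\cK$, because a competitor can be far from $A^\dag$ at the price of a larger penalty. For scalar competitors $A=aI$ we have $R_{\rm sp}(A)=\|a\|^2$. Case (a) therefore also verifies a linear variational source condition for scalar impedance tomography with the usual $L^2$ penalty, for every $d\ge2$.

The positive results have three limitations. The exact conductivity is isotropic, and it is analytic in a wide complex strip. At large contrast the estimate is local, and we do not know whether it holds on all of $\cK$. The analysis concerns minimizers of the population loss, and does not address quadrature or training. Note also that the partial data experiments in \cite{CJLZ} use sources inside the hole and, for noisy data, early stopping. Theorem \ref{thm:obstruction} does not apply to them. For a hole without sources in three dimensions, our results indicate that a quadratic Frobenius penalty should be replaced by $\int_\Omega|A|^3\,\d x$.

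\end{document}
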